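# A Short Proof of EM Contraction for Symmetric Mixtures of Regressions, and Its Limits in Collective Influence Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract**—Collective influence embedding learns user representations by Expectation-Maximization (EM). The convergence theorem of Wu *et al.* asserts that, at large signal-to-noise ratio (SNR), EM contracts toward the true vector $\theta$ on the ball of radius $\|\theta\|/2$. The operator in their proof has the form of the population operator of a symmetric two-component mixture of regressions with Gaussian design. For that operator we prove the theorem on the whole ball, using one differentiation and one union bound. A further reflection argument removes the SNR assumption. If the theorem is instead read literally, with $N$ independent Gaussian candidates for each observation, we show that it is false for large $N$. In that model we prove that the exact population M-step contracts on a ball of radius of order $\|\theta\|/N$, provided the SNR is at least of order $N$.

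**Index Terms**—Collective influence, network embedding, EM algorithm, mixture of regressions

## 1 Introduction

Selecting influential users by their collective influence requires repeated traversals of a social network. Wu *et al.* [1] avoid this cost by giving each user a low-dimensional vector $\theta$, learned by EM from random walk counts. Their Theorem 1 states that, when the SNR is large enough, the EM operator $M$ satisfies

$$\|M(u)-\theta\|\le \xi\,\|u-\theta\|\quad\text{whenever}\quad \|u-\theta\|\le \|\theta\|/2, \tag{1}$$

for some $\xi<1$.

The statement has two readings. The algorithm of [1] weighs $N$ independent candidate vectors for each observation. The proof sketch, however, uses a population operator $\mathbb E[w_u(X,Y)YX]$ that involves a single pair $(X,Y)$ and no normalizing matrix. This is the form that EM takes for the symmetric mixture of [2], whose candidates are $X$ and $-X$. We treat both readings, and our contributions are as follows.

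1) For the symmetric population operator, we give a short proof of (1) on the full ball when $\|\theta\|\ge 40\sigma$, where $\sigma^2$ is the noise variance. Sections 4.1 and 4.2 contain the entire proof.

2) For the same operator, we prove (1) at every SNR, with an explicit $\xi$ depending only on $\|\theta\|/\sigma$.

3) For $N$ independent candidates, we disprove (1) when $N$ is large, so no proof of that reading is possible. For the exact population M-step we prove a weaker statement, whose radius and SNR threshold depend on $N$.

Section 2 discusses earlier proofs and Section 3 defines the operators. Sections 4 and 5 treat the symmetric and the independent model, respectively, and Section 6 concludes.

## 2 Background and Related Works

Balakrishnan, Wainwright and Yu [2] prove contraction for the symmetric mixture at large SNR within radius $\|\theta\|/32$. The sketch in [1] works in the same framework. It splits the change of the update into a signal term and a noise term, and defers both estimates to a supplementary appendix, which we have not seen.

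The closest result, and the simplest earlier proof on the full ball that we know, is due to Klusowski, Yang and Brinda [3, Lemma 1 and Remark 1]. They obtain contraction when $\|\theta\|\ge40\sigma$, $\|u\|\ge20\sigma$ and $\cos\angle(u,\theta)\ge0.85$, a region that contains the ball in (1). Their proof uses Stein's lemma, a distributional reduction to two variables, and separate estimates along and across $u$, each resting on an appendix lemma. Our proof needs none of these steps.

Kwon *et al.* [4] prove global convergence at every SNR. Their one-step distance bound assumes an angle below $\pi/8$ and in general has an additive error. Kwon, Ho and Caramanis [5] derive contraction from it in a narrower cone. Luo and Hashemi [6] study explicit formulas and trajectories for the iterates. Kwon and Caramanis [7] prove local convergence for many components with separate regression vectors, which gives a different operator from the one in our Section 5.

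Our starting idea is borrowed from Daskalakis, Tzamos and Zampetakis [8]. For one-dimensional Gaussian mixtures, they differentiate the update with respect to the *true parameter* while holding the iterate fixed. We apply this to the vector-valued regression operator. The folding identity and the exponential bound on $\tanh$ in Section 4.3 also come from [8]. Charging the error to the wedge where two linear forms disagree in sign is familiar from noiseless alternating minimization [9].

## 3 Problem Formulation

Throughout, $\theta\in\mathbb R^d\setminus\{0\}$, $\sigma>0$ and $\eta=\|\theta\|/\sigma$. Norms are Euclidean or operator norms, $\varphi$ is the standard normal density, and $Z$ is a standard normal variable independent of the candidates.

**Definition 1. (Population operators.)** *Given candidates $X_1,\dots,X_N$, each distributed as $\mathcal N(0,I)$, let $Y=\langle\theta,X_1\rangle+\sigma Z$. At the iterate $u$, put*

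$$w_k=\frac{e^{-(Y-\langle u,X_k\rangle)^2/2\sigma^2}}{\sum_j e^{-(Y-\langle u,X_j\rangle)^2/2\sigma^2}},\qquad A=\mathbb E\sum_k w_kX_kX_k^T,$$

$$M_0(u)=\mathbb E\sum_k w_kYX_k,\qquad M(u)=A^{-1}M_0(u).$$

The weights are those of [1, Eq. (14)]. The vector $M(u)$ maximizes the expectation of the objective in [1, Eq. (15)], while $M_0$ is the unnormalized form used in the proof sketch there.

In the *independent model*, the candidates are independent. In the *symmetric model*, they are $X_1=X$ and $X_2=-X$. In the latter case $A=I$, and

$$M(u)=M_0(u)=\mathbb E\big[\tanh\!\big(Y\langle u,X\rangle/\sigma^2\big)\,YX\big]. \tag{2}$$

The integrand is even in $Y$, so multiplying $Y$ by a hidden random sign, as in [2], gives the same operator.

**Remark.** The SNR in [1] is written as $\|\theta\|/\sigma^2$. For fixed $\sigma$, it is large exactly when $\eta$ is large. If $\sigma$ may vary, the condition places no restriction on $\eta$. The two parts of Theorem 1 cover these two cases.

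## 4 Contraction in the Symmetric Model

**Theorem 1. (Convergence of the representation learning, symmetric model.)** *In every dimension, the operator (2) satisfies (1) with each of the following constants:*

*(a) $\xi=\dfrac79+\dfrac8\eta$, which is at most $\dfrac{44}{45}$ when $\eta\ge40$;*

*(b) $\xi=1-\dfrac{\eta^2}{45(\eta^2+16)}$, which is less than $1$ for every $\eta>0$.*

By scaling we take $\sigma=1$. If $d=1$ we append a zero coordinate to $u$ and $\theta$, so we may assume $d\ge2$. Fix $u$ in the ball. Every point $p$ of the segment from $u$ to $\theta$ satisfies

$$\|u\|,\ \|p\|\ge\eta/2,\qquad \alpha:=\angle(u,p)\le\arcsin\tfrac12=\pi/6. \tag{3}$$

### 4.1 Moving the True Parameter

Let $\psi(t)=(t\tanh t)'=\tanh t+t\operatorname{sech}^2t$, and define the symmetric matrix

$$H(p)=\mathbb E\big[\psi\big(\langle u,X\rangle(\langle p,X\rangle+Z)\big)\,XX^T\big].$$

The function $\psi$ is odd, and

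$$|\psi|\le 4/3,\qquad \psi(t)\ge1\ \text{ for } t\ge1. \tag{4}$$

For the first bound, let $t\ge0$ and write $(\tanh t,\operatorname{sech}t)=(\sin\omega,\cos\omega)$. Then $t\le\sinh t$ gives $\psi(t)\le\sin\omega\,(1+\cos\omega)\le3\sqrt3/4<4/3$. For the second, $\psi(t)\ge\tanh^2t+\operatorname{sech}^2t=1$ when $t\ge 1$.

**Lemma 1.** $\displaystyle M(u)-\theta=\int_0^1\big[I-H(u+s(\theta-u))\big](u-\theta)\,ds.$

*Proof.* Let $F(p)$ be the right side of (2) with $Y=\langle p,X\rangle+Z$. Then $F(\theta)=M(u)$. Since $\psi$ is bounded, we may differentiate under the expectation, and the Jacobian of $F$ is $H$.

For real $a$,

$$\tanh(ay)\,[\varphi(y-a)+\varphi(y+a)]=\varphi(y-a)-\varphi(y+a).$$

Multiplying by $y/2$ and integrating gives $\mathbb E[(a+Z)\tanh(a(a+Z))]=a$. Hence $F(u)=\mathbb E[\langle u,X\rangle X]=u$. Now integrate the derivative of $F(p)-p$ along the segment from $u$ to $\theta$. □

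It therefore suffices to prove $\|I-H(p)\|\le\xi$ under (3).

### 4.2 A Union Bound at Large SNR

*Proof of Theorem 1(a).* Fix a unit vector $h$, and give each event $E$ the weight $\nu(E)=\mathbb E[\langle h,X\rangle^2\mathbb 1_E]$. Put $a=\langle u,X\rangle$, $b=\langle p,X\rangle$ and $T=a(b+Z)$. By (4),

$$-\tfrac13\le h^T(I-H(p))h\le\tfrac73\,\nu(T<1).$$

The variable $Z'=Z\operatorname{sign}b$ is standard normal and independent of $X$, and $T=|a|(|b|+Z')$ when $ab>0$. Thus $\{T<1\}$ is covered by a wedge and two slabs:

$$\{ab\le0\},\qquad\{|a|<1\},\qquad\{|b|<1-Z'\}.$$

*The wedge.* Project $X$ onto a plane containing $u$ and $p$. The wedge depends only on the direction of the projection and has probability $\alpha/\pi\le1/6$. The squared length of the projection is independent of this direction and has mean $2$. So the conditional mean of $\langle h,X\rangle^2$ given the direction is at most $2$, and the wedge has weight at most $1/3$.

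*The slabs.* For $v\in\{u,p\}$, the conditional mean of $\langle h,X\rangle^2$ given $\langle v,X\rangle/\|v\|=x$ is at most $\max(1,x^2)$. Since $\max(1,x^2)\varphi(x)\le0.4$, for $c\ge0$ we have

$$\nu(|\langle v,X\rangle|<c)\le0.8\,c/\|v\|\le1.6\,c/\eta .$$

As $\mathbb E(1-Z')_+<1.1$, the two slabs have total weight at most $3.36/\eta$.

Therefore $\|I-H(p)\|\le\frac73\big(\frac13+\frac{3.36}{\eta}\big)\le\frac79+\frac8\eta$. □

### 4.3 Removing the SNR Assumption

At small SNR the union bound is too costly, so we cancel the wedge against its mirror images. For real $a,b$, define

$$g(a,b)=\mathbb E\,\psi(a(b+Z)),\qquad \gamma(a,b)=\mathbb E\tanh(|a|(|b|+Z)).$$

For $a,b\ge0$ and odd $f$ of at most linear growth,

$$\mathbb E f(a(b+Z))=\int_0^\infty f(ay)\,[\varphi(y-b)-\varphi(y+b)]\,dy, \tag{5}$$

and the bracket is nonnegative. Hence $\gamma$ is nonnegative and nondecreasing in $|a|$. It is nondecreasing in $|b|$ because $\tanh$ is increasing. Since $\tanh\le\psi\le2\tanh$ on $[0,\infty)$ and $g$ is odd in each variable, (5) also gives

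$$g\ge\gamma\ \text{ if }ab\ge0,\qquad g\ge-2\gamma\ \text{ always}. \tag{6}$$

**Lemma 2.** *Let $\lambda,\mu>0$, $0\le\alpha\le\pi/6$ and $m=\gamma(\lambda/2,\mu/2)$. Write $g(t)$ and $\gamma(t)$ for the values at $(\lambda\sin t,\ \mu\sin(t-\alpha))$. For every $t_0$,*

$$\frac1\pi\int_0^\pi g(t)\,dt\ge\frac m2,\qquad \frac1\pi\int_0^\pi g(t)\cos^2(t-t_0)\,dt\ge\frac{\pi-3}{4\pi}\,m .$$

*Proof.* The integrands have period $\pi$, so we work on $[-\pi/6,5\pi/6]$. Let $J=[-\pi/6,\alpha+\pi/6]$. Monotonicity of $\gamma$ and (6) give four bounds.

- For $t\in(0,\alpha)$, both sines are at most $1/2$ in absolute value. Thus $\gamma(t)\le m$, and $g(t)\ge-2\gamma(t)$.
- At the mirror points $-t$ and $2\alpha-t$ of such a $t$, the two sines have the same sign and neither has decreased in absolute value. Thus $g\ge\gamma(t)$ at both points.
- On the rest of $J$, the product of the sines is nonnegative, so $g\ge0$.
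- Outside $J$, both sines are at least $1/2$, so $g\ge m$.

Write this piecewise lower bound as $g\ge m-D$. Then $0\le D\le3m$, and $D=0$ outside $J$. The three values $-2\gamma(t),\gamma(t),\gamma(t)$ cancel, so $\int D=m|J|\le m\pi/2$. This proves the first claim.

Under the constraints $0\le D\le 3m$ and $\int D\le m\pi/2$, the integral of $D\cos^2(t-t_0)$ is largest when $D=3m$ on the arc of length $\pi/6$ centered at $t_0$. Its value is then $3m(\pi/12+1/4)$. Subtracting this from $\int m\cos^2=m\pi/2$ proves the second claim. □

*Proof of Theorem 1(b).* Choose polar coordinates $(\rho,t)$ for the projection of $X$ onto a plane containing $u$ and $p$, so that

$$\langle u,X\rangle=\rho\|u\|\sin t,\qquad \langle p,X\rangle=\rho\|p\|\sin(t-\alpha).$$

The matrix $H(p)=\mathbb E[g(\langle u,X\rangle,\langle p,X\rangle)XX^T]$ is block diagonal with respect to this plane and its orthogonal complement.

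The inequality $1-\tanh x\le e^{-x}$ gives $\gamma(a,a)\ge1-e^{-a^2/2}$. By (3), Lemma 2 therefore applies at each radius $\rho$ with $m\ge1-e^{-\rho^2\eta^2/32}$. Put $q=16/(16+\eta^2)$. Since $\rho^2/2$ is exponential with mean $1$,

$$\mathbb E\,m\ge1-q,\qquad \mathbb E[\rho^2m]\ge2(1-q^2)\ge2(1-q).$$

So the eigenvalues of $H(p)$ are at least $(1-q)/2$ on the complement, and at least $\frac{\pi-3}{2\pi}(1-q)\ge(1-q)/45$ on the plane. By (4), they are all at most $4/3$. Hence $\|I-H(p)\|\le1-(1-q)/45$. □

**Remark.** The ball is mapped into itself, so iterates starting in it satisfy $\|\theta^n-\theta\|\le\xi^n\|\theta^0-\theta\|$. The dependence of $\xi$ on $\eta$ cannot be avoided. Indeed, (5) gives $g(a,a)\le2a^2$, so $H\preceq6\eta^2I$ at $u=p=\theta$. Letting $u\to\theta$ in Lemma 1 then forces $\xi\ge1-6\eta^2$.

## 5 Performance Analysis With Independent Candidates

### 5.1 Failure at a Fixed Radius

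In this subsection $\|\theta\|=1$ and $\sigma\to0$, so that both $\eta$ and $\|\theta\|/\sigma^2$ tend to infinity.

**Theorem 2. (Failure for many candidates.)** *Consider the independent model with $\|\theta\|=1$.*

*(a) For every sufficiently large $N$, the point $u=\theta/2$ satisfies $\|M_0(u)-\theta\|>\|u-\theta\|$ for all sufficiently small $\sigma$.*

*(b) Let $d\ge2$ and $\delta>0$. For every sufficiently large $N$, there is a $u$ with $\|u-\theta\|\le\delta$ such that $\|M(u)-\theta\|>\|u-\theta\|$ for all sufficiently small $\sigma$.*

*Proof.* Fix $N$ and $u\ne0$. As $\sigma\to0$, the weights almost surely concentrate on the index $K$ that minimizes $|Y-\langle u,X_k\rangle|$, where now $Y=\langle\theta,X_1\rangle$. By dominated convergence, it suffices to prove the strict inequalities in this limit and, for (b), that the limiting $A$ is invertible.

(a) With $a_k=\langle\theta,X_k\rangle$, we have $\langle\theta,M_0(u)\rangle=\mathbb E[a_1a_K]$, where $a_K$ is the point nearest to $2a_1$. As $N\to\infty$, $a_K\to2a_1$ almost surely, and $|a_K|\le3|a_1|$. So the expectation tends to $2$, and the new error is at least $1-o(1)$. The old error was $1/2$.

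(b) Choose coordinates in which $\theta=(\theta_1,\theta_2,0,\dots,0)$, with $\theta_1,\theta_2>0$ and $\|\theta-e_1\|\le\delta$. Fix $\theta_1<r_0<r_1<1$. The points $u=re_1$ with $r\in[r_0,r_1]$ lie within $\delta$ of $\theta$. The coordinates beyond the second decouple, so take $d=2$ and write $X_k=(a_k,b_k)$. Then

$$M(u)-u=A^{-1}G,\qquad G=\mathbb E[(Y-ra_K)X_K],\qquad A=\mathbb E[X_KX_K^T].$$

We show that, for a suitable $r$, this step points almost along $e_1$. Define $t\sim\sqrt{2\log N}$ by $\Pr(Z>t)=1/N$.

*The first coordinate of $G$.* Let $Q(r)=\mathbb E\min_k(Y-ra_k)^2$. We claim that $Q(r)=N^{-r^2+o(1)}$. If $Y\ge rt+1$ and every $a_k\le t$, the minimum is at least $1$. Thus

$$Q(r)\ge(1-1/N)^{N-1}\big(\Pr(Y\ge rt+1)-1/N\big)=N^{-r^2+o(1)}.$$

For the upper bound, put $z=Y/r$. Given $X_1$, each $a_k$ with $k\ge2$ lies within $s$ of $z$ with probability at least $\varphi(z)\min(s,1)$. Using $e^{-x}\le x^{-\kappa}$ with $0<\kappa<r^2$, we obtain

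$$Q(r)\le\mathbb E\int_0^{|z-a_1|}\frac{2s\,ds}{[(N-1)\varphi(z)\min(s,1)]^{\kappa}}\le\frac{\mathbb E[\varphi(z)^{-\kappa}(2+|z-a_1|^2)]}{(N-1)^{\kappa}}.$$

The last expectation is finite because $\kappa<r^2$, which proves the claim. Taking $\kappa<r_0^2$ also shows that $Q\to0$ uniformly on $[r_0,r_1]$.

The minimizer is almost surely unique, so $Q'(r)=-2G_1$. By the mean value theorem, some $r=r_N\in(r_0,r_1)$ has $G_1=N^{-r_0^2+o(1)}$. Fix this $r$.

*The second coordinate of $G$.* The joint density of $(a_1,Y)$ at $(a,y)$ is at most $\varphi(a)/(2\theta_2)$. Among $N$ independent standard normal variables, the first is nearest to a fixed point with probability $1/N$. Splitting according to whether $|Y|>t$ gives

$$\Pr(K=1)\le\frac2N+\frac{t}{\theta_2N}=N^{-1+o(1)}.$$

For $k\ge2$, the variable $b_k$ is independent of $(Y,K,a_1,\dots,a_N)$. Hence $G_2=\mathbb E[(Y-ra_1)b_1\mathbb 1_{K=1}]$. Hölder's inequality gives $|G_2|\le N^{-1+o(1)}=o(G_1)$.

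*The matrix $A$.* The same independence and $\Pr(K=1)\to0$ give $A_{12}\to0$ and $A_{22}\to1$. Since $Q(r)\to0$, we also have $A_{11}=r^{-2}+o(1)$.

Thus $A$ is invertible for large $N$, and $M(u)-u=G_1(r^2e_1+o(1))$. It follows that

$$\langle M(u)-u,\ u-\theta\rangle=G_1\big(r^2(r-\theta_1)+o(1)\big)>0,$$

so the step increases the distance to $\theta$. □

**Remark.** Finite-sample updates do not rescue (1). With targets $x_j$ and counts $s_j=\langle\theta,x_j\rangle+\sigma z_j$, the update printed in [1, Eq. (16)] sends $\theta$ to a vector that tends to $S\theta/\operatorname{tr}S$ as $\sigma\to0$, where $S=\sum_jx_jx_j^T$. For $d,N\ge2$, this limit is almost surely shorter than $\theta$.

The exact maximizer of [1, Eq. (15)] can also move away from $\theta$. Take $d=1$, $\theta=1$, $u=0.95$ and targets $10,11,12,13$. As $\sigma\to0$, the counts are matched to $11,12,13,13$, and the update tends to $567/603<0.95$. The failure persists on an open set of targets.

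### 5.2 Contraction on a Smaller Ball

Comparing the data law under $\theta$ with the law under $u$ still gives a local result.

**Theorem 3. (Local convergence, independent model.)** *There are absolute constants $c,C>0$ such that, in the independent model, if $\varepsilon:=N(\sigma+\|u-\theta\|)/\|\theta\|\le c$, then*

$$\|M(u)-\theta\|\le C\sqrt\varepsilon\,\|u-\theta\|\le\tfrac12\|u-\theta\|.$$

*Proof.* Scale to $\sigma=1$, and let $C$ change from line to line. Put $\Delta=\theta-u$, $\tau=1+\|\Delta\|$, $R_k=Y-\langle u,X_k\rangle$ and

$$V=\sum_{k\ge2}w_k(R_kX_k-R_1X_1).$$

For $p\in\{u,\theta\}$, let $\mathbb E_p$ and $f_p$ denote the expectation and the joint density when $Y=\langle p,X_1\rangle+Z$. Since $A(M(u)-u)=\mathbb E_\theta\sum_kw_kR_kX_k=\Delta+\mathbb E_\theta V$, we have

$$A(M(u)-\theta)=(I-A)\Delta+\mathbb E_\theta V. \tag{7}$$

Moreover, $\mathbb E_uV=0$. Indeed, $\sum_kw_kR_kX_k$ is symmetric in the candidates. In its $\mathbb E_u$-mean we may therefore replace the conditional density $\varphi(R_1)$ of $Y$ by $\frac1N\sum_j\varphi(R_j)$. This cancels the denominator of $w_k$ and leaves $\mathbb E_u[R_1X_1]$.

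Fix a unit vector $h$. For $k\ge2$ and any function $\chi\ge0$, the bound $(2+x^2)\varphi(x)\le1$ gives

$$\mathbb E_p\big[\chi(R_k)(1+\langle h,X_k\rangle^2)\mid X_1,Y\big]\le\|u\|^{-1}\int\chi .$$

Also $w_k\le\min(1,e^{(R_1^2-R_k^2)/2})\le e^{-(|R_k|-|R_1|)_+^2/2}$. Hence, for $\ell\in\{0,2\}$,

$$\begin{aligned}\mathbb E_p\sum_{k\ge2}w_k\big(|R_k|^\ell\langle h,X_k\rangle^2+|R_1|^\ell\langle h,X_1\rangle^2\big)&\le\frac{CN}{\|u\|}\,\mathbb E_p\big[(1+|R_1|)^{\ell+1}(1+\langle h,X_1\rangle^2)\big]\\&\le C\varepsilon\tau^\ell .\end{aligned}$$

The last step uses $\|u\|\ge\|\theta\|/2$ and the fact that $R_1$ is a centered Gaussian with standard deviation at most $\tau$.

The case $\ell=0$ gives $\|A-I\|\le C\varepsilon$. The case $\ell=2$ and Jensen's inequality give $\mathbb E_p\langle h,V\rangle^2\le C\varepsilon\tau^2$.

We finish with the standard Hellinger comparison. A Gaussian integral gives

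$$\int(\sqrt{f_\theta}-\sqrt{f_u})^2=2-2\,\mathbb E\,e^{-\langle\Delta,X_1\rangle^2/8}\le\min(2,\|\Delta\|^2/4)\le 4\|\Delta\|^2/\tau^2 .$$

Factoring $f_\theta-f_u$ as a difference of squares and applying Cauchy–Schwarz,

$$|\mathbb E_\theta\langle h,V\rangle|=\Big|\int\langle h,V\rangle(f_\theta-f_u)\Big|\le\frac{2\|\Delta\|}{\tau}\cdot C\sqrt\varepsilon\,\tau .$$

For small $c$ we have $\|A^{-1}\|\le2$, so (7) yields the first inequality of the theorem. Decreasing $c$ yields the second. □

## 6 Conclusion

For the symmetric population operator, contraction on the ball of radius $\|\theta\|/2$ follows from differentiating in the true parameter and bounding a wedge and two slabs. Reflecting the wedge extends the result to every SNR. With the $N$ independent candidates used in collective influence embedding, the radius $\|\theta\|/2$ cannot be kept for large $N$. The exact population M-step does contract within a radius of order $\|\theta\|/N$ when $\eta$ is at least of order $N$. We have not shown that these two orders are optimal.
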